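\documentclass[12pt, reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ad}{\operatorname{ad}}

\begin{document}

\title[Meyer inequalities for Gibbs measures]{Meyer inequalities of all orders for Adams regular Gibbs measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove Meyer's equivalence of Sobolev norms, in every order and for all $1<p<\infty$, for tempered infinite volume Gibbs measures whose finite range interaction satisfies a local form of Adams' regularity condition. Neither mixing nor a lower bound on the Hessian is assumed. The main tool is a general theorem which turns higher order $L_2$ bounds into dimension free $L_p$ bounds.
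\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

For the Gaussian measure and the Ornstein--Uhlenbeck operator $L\geq0$, Meyer \cite{Me} proved that for all $k\in\mathbb N$ and $1<p<\infty$
\begin{equation}\tag{MI}\label{MI}
C^{-1}\|(1+L)^{k/2}f\|_p\leq \|f\|_p+\|\nabla^kf\|_p\leq C\|(1+L)^{k/2}f\|_p ,
\end{equation}
with $C$ independent of the dimension. These inequalities are the analytic basis of the Malliavin calculus. For a measure $e^{-U}dx$ and $L=-\Delta+\nabla U\cdot\nabla$, the case $k=1$ is a theorem of Bakry \cite{Ba2} when the Hessian of $U$ is bounded below. Related Littlewood--Paley estimates, which also apply in infinite dimensions, were obtained under curvature or gradient bounds in \cite{SY}, \cite{Sh}, \cite{KM}. For $k=2$ in a fixed dimension see \cite{MPRS}.

The first order theory has advanced much recently. On every complete manifold the Riesz transform is bounded for $1<p\leq2$ \cite{CJLL}, and a criterion for $p>2$ which does not need volume doubling is given in \cite{CDLY}. For $p>2$ there is no universal bound, even among stratified groups \cite{MWZ}.

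Wang and Zegarlinski \cite{WZ} studied \eqref{MI} on $\R^n$, for $p\geq2$, under the condition $|\nabla^2U|\leq C(1+|\nabla U|)^{2-\eps}$ of Adams \cite{A} and its higher order analogues. Their stated motivation was decay to equilibrium for infinite systems. Their constants, however, depend on $n$, and for an infinite system the weight $|\nabla U|$ on which their arguments rest is infinite.

In this paper we prove \eqref{MI} in infinite volume, for all $k$ and all $1<p<\infty$ (Theorem \ref{T.main}). We assume that the interaction has finite range and satisfies a site by site version of Adams' condition, and that the Gibbs measure is tempered. For example, the result applies at every temperature, and in every phase with uniformly bounded moments, to the lattice $\varphi^4$ model and to
\begin{equation}\label{ex}
U(x)=\sum_{i}x_i^4+J\sum_{\{i,j\}:\,|i-j|=1}x_i^2x_j^2 ,\qquad J\geq0 .
\end{equation}
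To our knowledge the orders $k\geq2$ with $p\neq2$ are new already for $\varphi^4$. For \eqref{ex} with $J>6$ the Hessian is unbounded below, and then we know of no earlier result even for $k=1$ and $p>2$.

The proof has two parts. In Sections \ref{S.Adams} and \ref{S.L2} we extend the $L_2$ theory of \cite{WZ} to infinite volume and to all real orders. In Section \ref{S.Lp} we show that nothing more about the measure is needed. For a symmetric diffusion with a Hilbert space valued gradient, continuity of the gradient on the whole $L_2$ Sobolev scale implies its continuity on every $L_p$ scale, $1<p<\infty$ (Theorem \ref{T.extra}). Thus higher order estimates, which in \cite{WZ} are deduced from Riesz transform bounds when $p>2$, here become the source of those bounds.

For $p\geq2$ this principle does not need the diffusion property. In Section \ref{S.part} we use it to prove the right hand inequality in \eqref{MI}, for $p\geq2$, for reversible particle systems with bounded finite range rates. The last section draws the consequences for decay to equilibrium.

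\section{Adams Inequalities in Infinite Dimensions}\label{S.Adams}

\noindent\textbf{Sobolev scales.}
Let $P_t=e^{-tL}$ be a symmetric Markov semigroup on a probability space $(\Omega,\mu)$, with Dirichlet form $\cE$. Put $\Lambda\equiv(1+L)^{1/2}$. For $s\in\R$, $1<p<\infty$ and a separable Hilbert space $E$, let $H^{s,p}(E)$ be the Bessel potential space of $E$-valued functions, with norm
\[ \|F\|_{s,p}\equiv\|\Lambda^sF\|_p . \]
Its dual is $H^{-s,p'}(E)$. We usually omit $E$, and we write $\langle\cdot,\cdot\rangle$ for the scalar product in $L_2$. Tensors carry the Hilbert--Schmidt norm.

By \cite{St} the semigroup is analytic on $L_p$, and $f^*\equiv\sup_tP_t|f|$ satisfies $\|f^*\|_p\leq C_p\|f\|_p$. The space $\cD\equiv\bigcap_{s,p}H^{s,p}$ therefore contains $P_tg$ for bounded $g$ and $t>0$, and is dense in every $H^{s,p}$.

Suppose that $\cE(f)=\|\nabla f\|_2^2$ for a linear map $\nabla:H^{1,2}\to L_2(\mu;\cH)$, where $\cH$ is a separable Hilbert space. We are interested in the property
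\begin{equation}\tag{M$_{s,p}$}
\nabla f\in H^{s-1,p}(\cH)\quad\text{and}\quad\|\nabla f\|_{s-1,p}\leq C\|f\|_{s,p}\qquad\text{for } f\in\cD .
\end{equation}
Note that (M$_{1,2}$) always holds. By the Marcinkiewicz--Zygmund theorem, bounded operators between $L_p$ spaces of Hilbert space valued functions extend to the tensor product with $E$, at the cost of a factor depending only on $p$. Hence (M$_{s,p}$) passes to $E$-valued functions and can be iterated.

\medskip
\noindent\textbf{Gibbs measures.}
Let $I$ be finite or countable and $\Omega=\R^I$. We describe a formal Hamiltonian $U$ by its partial derivatives $\beta_i=\partial_iU$. These are smooth functions, each depending on at most $D$ coordinates, such that
\[ R_{ij}\equiv\partial_j\beta_i=\partial_i\beta_j . \]
A probability measure $\mu$ is a \emph{Gibbs measure} if, for each $i$, the conditional law of $x_i$ given the other coordinates has a positive density with logarithmic derivative $-\beta_i$. It is \emph{tempered} if $\sup_i\mu|\beta_i|^m<\infty$ for every $m$.

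\medskip
\noindent\textbf{Local Adams Regularity Condition}: There exist $\eps\in(0,1]$, constants $K_m$ and numbers $a_{ij}\geq0$ with $\sum_ja_{ij}\leq1$ such that, $\mu$-a.e. and for all $i\in I$ and $m\geq1$,
\begin{equation}\tag{LARC}\label{LARC}
|\nabla^m\beta_i|\leq K_m\,w_i^{\,m+1-\eps},\qquad w_i\equiv1+|\beta_i|+\sum_ja_{ij}|\beta_j| .
\end{equation}

For finite $I$ and $a_{ij}=1/|I|$, the case $m=1$ is the condition of \cite{A}. The other cases are the higher order assumptions of \cite{WZ}, except that we keep the gain $\eps$ in them too.

For polynomial interactions there is a simple test. Let $I=\mathbb Z^d$ and let $U$ be the sum of the translates of a polynomial of degree $n+1\geq2$ in finitely many variables. Let $\beta_i^\circ$ be the homogeneous part of $\beta_i$ of degree $n$. We call $U$ \emph{nondegenerate} if $x=0$ is the only bounded configuration at which all $\beta_i^\circ$ vanish.

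\begin{proposition}\label{P.poly}
If $U$ is nondegenerate, then every Gibbs measure with $\sup_i\mu|x_i|^m<\infty$ for all $m$ is tempered and satisfies \eqref{LARC}, with $\eps=1$ and with constants depending only on $U$.
\end{proposition}

\begin{proof}
Temperedness is clear. The set $Q=\{x:\sup_j|x_j|\leq2,\ |x_0|=1\}$ is compact in the product topology, and the $\beta_j^\circ$ have no common zero in it. So there are a finite set $Z\ni0$ and $c>0$ with $\max_{j\in Z}|\beta_j^\circ|\geq c$ on $Q$. Choose $\ell\geq1$ such that $\{|j|\leq\ell\}$ contains $Z$ and all sites on which the $\beta_j$, $j\in Z$, depend.

If $\max_{|j-i|\leq\ell}|x_j|\leq2|x_i|$, then by homogeneity
\[ c|x_i|^n\leq\max_{|j-i|\leq\ell}|\beta_j(x)|+C(1+|x_i|)^{n-1}. \]
Hence for every $x$ and $i$
\[ |x_i|^n\leq C\Big(1+\max_{|j-i|\leq\ell}|\beta_j|\Big)+\frac12\max_{|j-i|\leq\ell}|x_j|^n . \]
Fix $i$, and let $M_k$ and $B_k$ be the maxima of $|x_j|^n$ and of $1+|\beta_j|$ over $|j-i|\leq k\ell$. Then $M_k\leq CB_{k+1}+\frac12M_{k+1}$. By the Borel--Cantelli lemma almost every $x$ grows at most polynomially, so $2^{-k}M_k\to0$ and
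\[ M_1\leq C\sum_k2^{-k}B_k\leq C\Big(1+\sum_j2^{-|i-j|/\ell}|\beta_j|\Big). \]
Since $|\nabla^m\beta_i|\leq C_m(1+M_1)$, we can take $a_{ij}$ proportional to $2^{-|i-j|/\ell}$.
\end{proof}

\noindent\textbf{Examples.}
Nondegeneracy depends neither on the temperature nor on the terms of lower degree. It holds when the leading part of $U$ is $\sum_ix_i^{2N}$. It also holds for \eqref{ex}, where $\beta_i=x_i(4x_i^2+2J\sum_{|j-i|=1}x_j^2)$. In both cases the identity $\mu(x_i^{2m+1}\beta_i)=(2m+1)\mu(x_i^{2m})$ bounds all moments of the periodic states uniformly in the volume, so measures as in Proposition \ref{P.poly} exist.

For neighbouring sites $i,j$, the second derivative of \eqref{ex} at $t(e_i+e_j)$ in the direction $(e_i-e_j)/\sqrt2$ equals $(12-2J)t^2$. For $J>6$ there is thus no lower curvature bound.

\medskip
In the rest of this section and in the next one, $\mu$ is a tempered Gibbs measure satisfying \eqref{LARC}. Constants depend only on the orders involved, on $D$ and $\eps$, and on finitely many $K_m$.

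Let $\cC$ be the algebra of smooth functions of finitely many coordinates which belong, with all their derivatives, to every $L_p(\mu)$, $p<\infty$. It contains the $\beta_i$, and $\mu(\partial_if)=\mu(\beta_if)$ for $f\in\cC$. Hence the gradient $\nabla=(\partial_i)_{i\in I}$, with $\cH=\ell_2(I)$, is closable on $\cC$. We denote its closure by $\nabla$ and put $L\equiv\nabla^*\nabla$. This is the Friedrichs extension of $\sum_i(-\partial_i^2+\beta_i\partial_i)$. It maps $\cC$ into itself, so $\cC\subset\cD$.

The chain rule holds in $H^{1,2}$. By truncation, if $f,h\in H^{1,2}$ and $fh$, $f\nabla h$, $h\nabla f$ are in $L_2$, then $fh\in H^{1,2}$ and the product rule holds.

The next lemma replaces Lemma B of \cite{A}. Its first step is a $U$-bound in the sense of \cite{HZ}, and its second is a weighted estimate of Agmon's type.

\begin{lemma}\label{L.Adams}
For every $a\geq0$ there is $C$ such that, for all $i\in I$ and $f\in H^{a,2}$,
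\[ \|w_i^af\|_2\leq C\|f\|_{a,2}. \]
Moreover $\beta_i\nabla f\in L_2$ for $f\in\cD$.
\end{lemma}

\begin{proof}
Let $b_i=(1+\beta_i^2)^{1/2}\leq w_i$ and $X_m(f)=\sup_i\|b_i^mf\|_2$. By temperedness $X_m(f)<\infty$ for $f\in\cD$. Minkowski's inequality in $L_{2m}(f^2\mu)$ gives $\|w_i^mf\|_2\leq3^mX_m(f)$ for $m\in\mathbb N$. By H\"older's inequality,
\begin{equation}\label{sub}
\|w_i^{m-\eta}f\|_2\leq CX_m(f)^{1-\eta/m}\|f\|_2^{\eta/m},\qquad0<\eta\leq1 .
\end{equation}

For $f\in\cC$ we have $\mu(\beta_i^2f^2)=\mu(2\beta_if\partial_if+f^2\partial_i\beta_i)$. Using \eqref{LARC} and \eqref{sub}, we get
\[ X_1(f)^2\leq\|f\|_2^2+2X_1(f)\|\nabla f\|_2+CX_1(f)^{2-\eps}\|f\|_2^{\eps}. \]
Thus $X_1(f)\leq C\|f\|_{1,2}$, and by Fatou's lemma this extends to $H^{1,2}$.

Next let $f\in\cD$, $m\geq1$ and $h=(b_i\wedge M)^m$. Then $|\nabla h|\leq Cw_i^{m+1-\eps}$, and with $\vartheta=\eps/(m+1)$
\begin{equation}\label{Agmon}
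\begin{split}
\|hf\|_{1,2}^2&=\langle h^2f,\Lambda^2f\rangle+\|f\nabla h\|_2^2\\
&\leq X_{m+1}(f)X_{m-1}(\Lambda^2f)+CX_{m+1}(f)^{2-2\vartheta}\|f\|_2^{2\vartheta}.
\end{split}
\end{equation}
By the first step, $\|b_ihf\|_2\leq C\|hf\|_{1,2}$. We let $M\to\infty$ and take the supremum over $i$, to obtain
\[ X_{m+1}(f)\leq C\big(X_{m-1}(\Lambda^2f)+\|f\|_2\big). \]
By induction $X_m(f)\leq C\|f\|_{m,2}$. This proves the inequality for integer $a$, and the general case follows by interpolation. Finally, \eqref{Agmon} with $m=1$ bounds $\|h\nabla f\|_2$ uniformly in $M$, which gives the last claim.
\end{proof}

\section{Relation of the Norms in $L_2$}\label{S.L2}

\begin{theorem}\label{T.L2}
For a tempered Gibbs measure satisfying \eqref{LARC}, the inequality {\rm(M$_{s,2}$)} holds for every $s\in\R$.
\end{theorem}

We need two lemmas. The first is the relation $\nabla L=(L+R)\nabla$. On $\cC$ this is a direct computation, but we do not assume that $\cC$ is a core for $L$. We therefore derive it by an inner variation, as in the Rellich--Pohozaev identity. A \emph{test field} is a family $u=(u_i)_{i\in I}$ of elements of $\cD$ of which only finitely many are nonzero. We write $(Ru)_i=\sum_jR_{ij}u_j$.

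\begin{lemma}\label{L.comm}
For $f\in\cD$ and every test field $u$,
\[ \langle\nabla f,\Lambda^2u+Ru\rangle=\langle\nabla\Lambda^2f,u\rangle . \]
\end{lemma}

\begin{proof}
Fix $i$. Let $\chi$ be a smooth compactly supported function of $x_i$ and of the variables on which $\beta_i$ depends. Let $\Phi_\tau$ be the flow of the vector field $\chi e_i$, and put $V_\tau f=f\circ\Phi_\tau$. A change of variable in the conditional law of $x_i$ gives $\mu(V_\tau g)=\mu(g\rho_\tau)$. Uniformly on $\Omega$,
\[ \rho_\tau=1+\tau(\chi\beta_i-\partial_i\chi)+O(\tau^2),\qquad (D\Phi_\tau)^Tv=v+\tau v_i\nabla\chi+O(\tau^2|v|). \]
Hence $V_\tau$, which preserves $\cC$, is bounded on $L_2$ and on $H^{1,2}$. For $f\in H^{1,2}$ we have $\cE(V_\tau f)=\cE(f)+\tau q+O(\tau^2)$, where
\[ q=\mu\big(2\,\partial_if\,\nabla\chi\cdot\nabla f+(\chi\beta_i-\partial_i\chi)|\nabla f|^2\big). \]
Also $V_\tau f-f=\int_0^\tau V_\sigma(\chi\partial_if)\,d\sigma$, so $(V_\tau f-f)/\tau\to\chi\partial_if$ in $L_2$.

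For $f\in\cD$, convexity of $\cE$ gives
\[ \cE(V_\tau f)-\cE(f)\geq2\langle Lf,V_\tau f-f\rangle . \]
Dividing by $\tau$ and letting $\tau\to0$ from both sides, we find $q=2\langle Lf,\chi\partial_if\rangle$. Now let $\chi\to1$ boundedly, with $\nabla\chi\to0$ uniformly. Lemma \ref{L.Adams} justifies the limit. After polarisation we get
\begin{equation}\label{Rellich}
\langle Lf,\partial_ig\rangle+\langle Lg,\partial_if\rangle=\mu(\beta_i\nabla f\cdot\nabla g),\qquad f,g\in\cD .
\end{equation}

By Lemma \ref{L.Adams}, integration by parts extends to pairs of functions in $H^{1,2}$, and $\beta_ig\in H^{1,2}$. Therefore
\[ \langle Lf,\partial_ig\rangle+\langle\partial_iLf,g\rangle=\langle Lf,\beta_ig\rangle=\mu(\beta_i\nabla f\cdot\nabla g)+\mu(g\nabla\beta_i\cdot\nabla f). \]
We subtract \eqref{Rellich}, take $g=u_i$ and sum over $i$.
\end{proof}

The second lemma holds in the general setting described at the start of Section \ref{S.Adams}.

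\begin{lemma}\label{L.conv}
Let $j\geq1$ and $1<p<\infty$, and suppose {\rm(M$_{2-j,p'}$)} holds. If $F\in H^{1,2}(E)$ and both $F$ and $\nabla F$ belong to $H^{j-1,\max(p,2)}$, then $F\in H^{j,p}(E)$ and
\[ \|F\|_{j,p}\leq C\big(\|F\|_{j-1,p}+\|\nabla F\|_{j-1,p}\big). \]
\end{lemma}

\begin{proof}
For $G\in\cD\otimes E$ we have
\[ \langle F,G\rangle=\langle F,\Lambda^{-2}G\rangle+\langle\nabla F,\nabla\Lambda^{-2}G\rangle . \]
Both $\|\Lambda^{-2}G\|_{1-j,p'}$ and $\|\nabla\Lambda^{-2}G\|_{1-j,p'}$ are at most $C\|G\|_{-j,p'}$. The claim follows by duality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T.L2}]
Let $\Sigma$ be the set of $s$ for which (M$_{s,2}$) holds. It contains $1$, and by interpolation it is an interval. We show by induction on $m\geq0$ that $[-m-1,m+3]\subset\Sigma$. For $m\geq1$ we may thus assume $[-m,m+2]\subset\Sigma$.

\emph{Step 1: a bound for $R$.} Let $u$ be a test field and $l\leq m$. By the Leibniz rule, $\nabla^l(Ru)_i$ is a sum of $2^l$ terms. Up to a permutation of indices each has the form $\sum_j\nabla^aR_{ij}\otimes\nabla^bu_j$ with $a+b=l$. For fixed $i$ at most $D$ indices $j$ contribute, and $R_{ij}=\partial_i\beta_j$. Hence
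\[
\begin{split}
\sum_i\Big|\sum_j\nabla^aR_{ij}\otimes\nabla^bu_j\Big|^2&\leq D\sum_j|\nabla^{a+1}\beta_j|^2|\nabla^bu_j|^2\\
&\leq C\sum_jw_j^{2(a+2-\eps)}|\nabla^bu_j|^2 .
\end{split}
\]
By Lemma \ref{L.Adams} and the inductive assumption, the integral of the right hand side is at most
\[ C\sum_j\|\nabla^bu_j\|_{a+2-\eps,2}^2\leq C\|u\|_{m+2-\eps,2}^2 . \]
In particular all terms are in $L_2$, which justifies the Leibniz rule. Applying Lemma \ref{L.conv} for $j=1,\dots,m$, we obtain $\|Ru\|_{m,2}\leq C\|u\|_{m+2-\eps,2}$. Since $R$ is symmetric, duality and interpolation show that it extends continuously, with
\begin{equation}\label{Rbound}
\|Ru\|_{t-2+\eps,2}\leq C\|u\|_{t,2},\qquad-m\leq t\leq m+2-\eps .
\end{equation}
Lemma \ref{L.comm} can now be read as an identity in $H^{-2,2}(\cH)$:
\begin{equation}\label{comm}
\nabla\Lambda^2f=\Lambda^2\nabla f+R\nabla f,\qquad f\in\cD .
\end{equation}

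\emph{Step 2: enlarging the interval.} We know that $1-m\in\Sigma$. By \eqref{comm} and \eqref{Rbound},
\[ \|\nabla\Lambda^2f\|_{-m-2,2}\leq C\|\nabla f\|_{-m,2}\leq C\|\Lambda^2f\|_{-m-1,2}. \]
As $\Lambda^2\cD=\cD$, this means that $-m-1\in\Sigma$.

Next suppose that $1+\eps\leq s\leq m+3$ and $s-\eps\in\Sigma$. Then also $s-2\in\Sigma$. By \eqref{comm} and \eqref{Rbound}, $\Lambda^2\nabla f$ belongs to $H^{s-3,2}$ and
\[ \|\nabla f\|_{s-1,2}\leq\|\nabla\Lambda^2f\|_{s-3,2}+C\|\nabla f\|_{s-1-\eps,2}\leq C\|f\|_{s,2}. \]
So $s\in\Sigma$. After finitely many such steps we reach $m+3$.
\end{proof}

\section{From $L_2$ to $L_p$}\label{S.Lp}

In this section $P_t$ is any symmetric Markov semigroup on a probability space, and $\nabla$ is as at the start of Section \ref{S.Adams}. We assume that $|\nabla f|^2$ is the carr\'e du champ, that is,
\begin{equation}\tag{$\Gamma$}\label{Gamma}
\mu(h|\nabla f|^2)=\cE(hf,f)-\tfrac12\cE(h,f^2)\qquad\text{for bounded } f,h\in H^{1,2}.
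\end{equation}
We speak of a \emph{diffusion} if in addition $\nabla\Psi(f)=\Psi'(f)\nabla f$ for all $C^1$ functions $\Psi$ with bounded derivative.

\begin{theorem}\label{T.extra}
Suppose that \eqref{Gamma} holds, and that {\rm(M$_{a,2}$)} and {\rm(M$_{b,2}$)} hold with a constant $K$ for some $a<1<b$. Then {\rm(M$_{s,p}$)} holds whenever
\[ 2\leq p<\infty,\qquad1-\frac{2(1-a)}p<s<\frac{2b}p . \]
For a diffusion it also holds whenever
\[ 1<p\leq2,\qquad\frac{2(a-1)}{p'}<s-1<\frac{2(b-1)}{p'} . \]
The constant depends only on $a,b,s,p$ and $K$. In particular, for a diffusion, {\rm(M$_{s,2}$)} for all $s$ implies {\rm(M$_{s,p}$)} for all $s$ and all $1<p<\infty$.
\end{theorem}

We split the gradient according to the ratio $\theta$ of the incoming and the outgoing frequency. The hypothesis makes the pieces small in $L_2$ when $\theta$ is far from $1$, while \eqref{Gamma} alone bounds them in every $L_r$, $r>2$, with a loss $\theta^{-1}$ whose exponent does not depend on $r$. Playing $L_2$ decay against crude $L_r$ bounds is a classical device, see \cite{DR}. That averaging $|\nabla u|^2$ with the semigroup restores Littlewood--Paley estimates for $r>2$ is an idea of Meyer \cite{Me0}.

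\begin{proof}
Fix an integer $N>1+|a|+|b|+|s|$ and put
\[ \phi(\lambda)=e^{-\lambda^2}(1-e^{-\lambda^2})^N . \]
We use the following known estimate (\cite{Co} together with \cite{CDMY}). If $\varphi$ is $\phi$ times a polynomial in $\lambda^2$, and $1<r<\infty$, then
\begin{equation}\label{LP}
\Big\|\Big(\int_0^\infty|\varphi(t\Lambda)F|^2\frac{dt}t\Big)^{1/2}\Big\|_r\leq C_{r,\varphi}\|F\|_r .
\end{equation}
As noted in Section \ref{S.Adams}, it extends to Hilbert space valued $F$. For $\theta>0$ define $S_\theta$, acting from scalar to $\cH$-valued functions, by
\[ \langle S_\theta f,\omega\rangle=\int_0^\infty\big\langle t\nabla\phi(t\Lambda)f,\ \phi(\theta t\Lambda)\omega\big\rangle\frac{dt}t . \]

\emph{Step 1: the $L_2$ bound.} For $c\in\{a,b\}$, the hypothesis bounds the modulus of the scalar product under the integral by
\[ K\theta^{c-1}\,\|(t\Lambda)^c\phi(t\Lambda)f\|_2\ \|(\theta t\Lambda)^{1-c}\phi(\theta t\Lambda)\omega\|_2 . \]
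The Cauchy--Schwarz inequality and the spectral theorem give
\begin{equation}\label{S2}
\|S_\theta\|_{2\to2}\leq CK\min(\theta^{a-1},\theta^{b-1}).
\end{equation}

\emph{Step 2: $2<r<\infty$.} We claim that
\begin{equation}\label{Sr}
\|S_\theta\|_{r\to r}\leq C_r(1+\theta^{-1}).
\end{equation}
Let $f$ be bounded and $u_t=\phi(t\Lambda)f$, which is bounded too. The resolvent $J_\sigma=(1+\sigma^2\Lambda^2)^{-1}$ is an average of the operators $e^{-\tau}P_\tau$. So $|J_\sigma v|^2\leq J_\sigma|v|^2$ for $\cH$-valued $v$, and $J_\sigma g\leq g^*$. Write $\phi(\sigma\Lambda)=J_\sigma\psi(\sigma\Lambda)$ with $\psi(\lambda)=(1+\lambda^2)\phi(\lambda)$. We move $J_{\theta t}$ onto $\nabla u_t$ and apply \eqref{LP} to $\omega$ in $L_{r'}$. This gives
\[ |\langle S_\theta f,\omega\rangle|\leq C\|G\|_r\|\omega\|_{r'},\qquad G^2\equiv\int_0^\infty t^2J_{\theta t}|\nabla u_t|^2\,\frac{dt}t . \]

Let $g\geq0$ be bounded and $h=J_\sigma g$. Then
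\[ -Lh=h+\sigma^{-2}(h-g)\leq(1+\sigma^{-2})h . \]
For bounded $u$ in the domain of $L$, the identity \eqref{Gamma} now yields
\[ \mu\big(gJ_\sigma|\nabla u|^2\big)=\mu(huLu)-\tfrac12\mu(u^2Lh)\leq\mu\Big(g^*\big(|u|\,|\Lambda^2u|+\sigma^{-2}u^2\big)\Big). \]
We take $u=u_t$ and $\sigma=\theta t$, and integrate against $t\,dt$:
\[ \mu(gG^2)\leq\mu\Big(g^*\int_0^\infty\big(|u_t|\,|t^2\Lambda^2u_t|+\theta^{-2}u_t^2\big)\frac{dt}t\Big). \]
By \eqref{LP} and the maximal inequality, the right hand side is at most $C(1+\theta^{-2})\|g\|_{(r/2)'}\|f\|_r^2$. This proves \eqref{Sr}.

\emph{Step 3: $1<r<2$, for a diffusion.} We claim that
\begin{equation}\label{Sq}
\|S_\theta\|_{r\to r}\leq C_r .
\end{equation}
The operator $\phi(t\Lambda)$ is a linear combination of $e^{-jt^2}P_{jt^2}$, $1\leq j\leq N+1$. Using \eqref{LP} for $\omega$ again, it suffices to show that $\|Vf\|_r\leq C\|f\|_r$, where $(Vf)^2=\int_0^\infty|\nabla P_\tau f|^2d\tau$. We recall Stein's argument \cite{St}. We may assume that $f$ is bounded, positive and bounded away from zero. Put
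\[ Y=\int_0^\infty(P_\tau f)^{r-2}|\nabla P_\tau f|^2d\tau . \]
Differentiating $\mu((P_\tau f)^r)$ and using the chain rule, we get $r(r-1)\mu(Y)\leq\|f\|_r^r$. Since $(Vf)^2\leq(f^*)^{2-r}Y$, H\"older's inequality gives
\[ \|Vf\|_r^r\leq\|f^*\|_r^{r(2-r)/2}\mu(Y)^{r/2}\leq C\|f\|_r^r . \]

\emph{Step 4: summation.} For $f\in\cD$ and $\alpha<2N$ we have
\[ \Lambda^\alpha f=c_\alpha\int_0^\infty t^{-\alpha}\phi(t\Lambda)f\,\frac{dt}t , \]
and the integral converges absolutely in every $H^{m,2}$. We use this with $\alpha=-s$ for $f$ and with $\alpha=s-1$ for $\omega\in\cD\otimes\cH$. By Fubini's theorem,
\[ \langle\nabla\Lambda^{-s}f,\Lambda^{s-1}\omega\rangle=c\int_0^\infty\theta^{1-s}\langle S_\theta f,\omega\rangle\frac{d\theta}\theta . \]
So (M$_{s,p}$) follows once $\int_0^\infty\theta^{1-s}\|S_\theta\|_{p\to p}\frac{d\theta}\theta$ is finite. For $p=2$ this is clear from \eqref{S2}. Otherwise write $\frac1p=\frac\eta2+\frac{1-\eta}r$.

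For $2<p<r$, interpolation between \eqref{S2} and \eqref{Sr} gives
\[ \|S_\theta\|_{p\to p}\leq C\theta^{\eta b-1}\quad(\theta\leq1),\qquad\|S_\theta\|_{p\to p}\leq C\theta^{-\eta(1-a)}\quad(\theta\geq1). \]
The integral converges if $1-\eta(1-a)<s<\eta b$, and $\eta\to2/p$ as $r\to\infty$.

For $r<p<2$ we use \eqref{Sq} instead of \eqref{Sr}. The integral then converges if $\eta(a-1)<s-1<\eta(b-1)$, and $\eta\to2/p'$ as $r\to1$.
\end{proof}

\section{Meyer Inequalities of Higher Order}\label{S.main}

We return to Gibbs measures. For $p\geq2$, let $W^{k,p}$ be the set of $f$ such that $f,\nabla f,\dots,\nabla^{k-1}f$ lie in the domain of the closed gradient and $f,\nabla f,\dots,\nabla^kf$ lie in $L_p$.

\begin{theorem}\label{T.main}
Let $\mu$ be a tempered Gibbs measure satisfying \eqref{LARC}, with each $\beta_i$ depending on at most $D$ coordinates. Let $1<p<\infty$.
\begin{enumerate}
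\item For every $s\in\R$, the gradient $\nabla$ and the divergence $\nabla^*$ are bounded from $H^{s,p}$ to $H^{s-1,p}$.
\item For every $k\in\mathbb N$, the inequalities \eqref{MI} hold for all $f\in\cD$, and in particular for all $f\in\cC$.
\item If $p\geq2$, then $H^{k,p}=W^{k,p}$.
\end{enumerate}
The constants depend only on $p$, the order, $D$, $\eps$ and finitely many $K_m$. They do not otherwise depend on $I$ or on $\mu$.
\end{theorem}

\begin{proof}
The semigroup is a diffusion satisfying \eqref{Gamma}. By Theorems \ref{T.L2} and \ref{T.extra}, (M$_{s,p}$) holds for all $s$ and $p$. Together with duality this gives (1).

Iterating (1), we see that $\nabla^jf$ belongs to every $H^{s,q}$ when $f\in\cD$, and that
\begin{equation}\label{upper}
\|\nabla^jf\|_p\leq C\|f\|_{j,p}.
\end{equation}
This is the right hand inequality in \eqref{MI}. By density it also gives $H^{k,p}\subset W^{k,p}$ for $p\geq2$.

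Conversely, let $f\in\cD$, or let $p\geq2$ and $f\in W^{k,p}$. Repeated use of Lemma \ref{L.conv} shows that $f\in H^{k,p}$, which proves (3). With \eqref{upper} it also gives
\[ \|f\|_{k,p}\leq C\sum_{j=0}^k\|\nabla^jf\|_p\leq C\big(\|\nabla^kf\|_p+\|f\|_{k-1,p}\big). \]
By the moment inequality for fractional powers, $\|f\|_{k-1,p}\leq\delta\|f\|_{k,p}+C_\delta\|f\|_p$ for every $\delta>0$. Choosing $\delta$ small completes the proof.
\end{proof}

By Proposition \ref{P.poly}, the theorem applies to every nondegenerate polynomial interaction on $\mathbb Z^d$, with the same constants for all Gibbs measures that have uniformly bounded moments.

\begin{remark}
It is not enough that $U$ be a polynomial bounded from below, even in $\R^2$. Take $U=x^2+y^2+x^4y^2$ and $f=y\,g(x)$, where $g(x)=\chi(t(x-t))$ for a bump function $\chi$ and $t$ is large. On the support of $g$ the variable $y$ is conditionally Gaussian with variance of order $t^{-4}$. Hence $\|Lf\|_2$ is of order $t^2\|g\|_2$, while $\|f\|_2+\|\nabla^2f\|_2$ is of order $t\|g\|_2$.
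\end{remark}

As on the Wiener space, Theorem \ref{T.main} yields Malliavin's criterion for smoothness of laws.

\begin{corollary}
Under the assumptions of Theorem \ref{T.main}, let $F_1,\dots,F_n\in\cD$ and $\sigma_{lm}=\nabla F_l\cdot\nabla F_m$. If $1/\det\sigma\in L_p$ for all $p<\infty$, then $F=(F_1,\dots,F_n)$ has a smooth density.
\end{corollary}

\begin{proof}
By (3), whose proof also applies to Hilbert space valued functions, $\cD=\bigcap_{k,p}W^{k,p}$. So this class is stable under products. The chain rule, applied to $(\delta+\det\sigma)^{-1}$ with $\delta\to0$, shows that it contains the entries of $\sigma^{-1}$. For $G\in\cD$, part (1) then gives $G_l\equiv\nabla^*\big(G\sum_m(\sigma^{-1})_{lm}\nabla F_m\big)\in\cD$. Moreover
\[ \mathrm i\,\xi_l\,\mu(e^{\mathrm i\xi\cdot F}G)=\mu(e^{\mathrm i\xi\cdot F}G_l),\qquad\xi\in\R^n. \]
By iteration, the characteristic function of $F$ decays faster than any power.
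\end{proof}

\section{Particle Systems}\label{S.part}

Let $\Omega=S^{\mathbb Z^d}$ with $S$ finite. We consider a countable family of moves. The move $i$ consists of a set of sites $Z_i$, an involution $T_i$ of $S^{Z_i}$, and a rate $0\leq c_i\leq K$ which depends only on the coordinates in $Z_i$. Each $Z_i$ has at most $D$ points and meets at most $D$ of the sets $Z_j$. We assume detailed balance, meaning that $c_i\mu$ is invariant under $T_i$. Put
\[ \nabla_if=\sqrt{c_i/2}\,(f\circ T_i-f),\qquad L_if=c_i(f-f\circ T_i). \]
Then $\|\nabla_i\|_{2\to2}\leq\sqrt{2K}$ and $L_i=\nabla_i^*\nabla_i$. The operator $L=\sum_iL_i$ is essentially self-adjoint on local functions and defines a symmetric Markov semigroup \cite[Chapters I and IV]{Lig}. The gradient $\nabla=(\nabla_i)$ satisfies \eqref{Gamma}.

This setting covers Glauber and Kawasaki dynamics of bounded finite range interactions at all positive temperatures. Since the rates may vanish, it also covers kinetically constrained models.

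\begin{theorem}\label{T.part}
For such a system, for $k\in\mathbb N$ and $f\in\cD$,
\begin{align*}
\|\nabla^kf\|_p&\leq C\|(1+L)^{k/2}f\|_p&&\text{if }\ 2\leq p<\infty,\\
\|(1+L)^{k/2}f\|_p&\leq C\sum_{j=0}^k\|\nabla^jf\|_p&&\text{if }\ 1<p\leq2,
\end{align*}
with $C$ depending only on $k,p,D$ and $K$.
\end{theorem}

\begin{proof}
Let $B$ belong to the algebra generated by the $\nabla_j$ and $L_j$. Operators attached to disjoint sets of sites commute. So $\ad B\equiv\sum_j[L_j,B]$ is a finite sum and lies in the same algebra. The identity $LB=BL+\ad B$ extends from local functions to the domain of $L$. By induction we have on $\cD$
\begin{equation}\label{binom}
\begin{split}
\Lambda^{2m}\nabla_i&=\sum_{l=0}^m\binom ml(\ad^l\nabla_i)\Lambda^{2(m-l)},\\
\nabla_i\Lambda^{2m}&=\sum_{l=0}^m(-1)^l\binom ml\Lambda^{2(m-l)}\ad^l\nabla_i .
\end{split}
\end{equation}

Call two moves adjacent if their sets of sites meet. Then $\ad^l\nabla_i$ is a signed sum of at most $C(l,D)$ products of $l+1$ factors. Each factor is $\nabla_i$, or $L_j=\nabla_j^*\nabla_j$ with $j$ at distance at most $l$ from $i$. Every such product ends on the right with a gradient, and therefore
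\[ \sum_i\|(\ad^l\nabla_i)g\|_2^2\leq C\|\nabla g\|_2^2\leq C\|g\|_{1,2}^2 . \]
The two identities \eqref{binom} now give (M$_{1+2m,2}$) and (M$_{1-2m,2}$) for every $m$. By Theorem \ref{T.extra}, (M$_{s,p}$) holds for all $s$ and all $p\geq2$. The first inequality follows by iteration, and the second from Lemma \ref{L.conv}.
\end{proof}

\begin{remark}
For the uniform measure on the discrete cube and $k=1$, the first inequality is due to Lust-Piquard \cite{LP}. Already there it has no dimension free version for $p<2$, see \cite{LP}, \cite{DIPV}. First order bounds for general symmetric semigroups under a curvature hypothesis go back to Bakry \cite{Ba1}.
\end{remark}

\section{Higher Order Decay to Equilibrium}

The following result extends the higher order decay estimate of \cite{WZ} to infinite systems and to $L_p$.

\begin{theorem}
Assume the setting of Theorem \ref{T.main} with $1<p<\infty$, or that of Theorem \ref{T.part} with $2\leq p<\infty$. Then for $k\geq1$, $t>0$ and $f\in\cD$,
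\begin{equation}\label{dec1}
\|\nabla^kP_tf\|_p\leq C(t\wedge1)^{-k/2}\,\|P_{(t-1)_+}f-\mu f\|_p .
\end{equation}
Suppose in addition that the Poincar\'e inequality $m_0\,\mu(f-\mu f)^2\leq\cE(f)$ holds with $m_0>0$. Then, with $m_p=2m_0/\max(p,p')$,
\begin{equation}\label{dec2}
\|\nabla^kP_tf\|_p\leq C(t\wedge1)^{-k/2}e^{-m_pt}\,\|f-\mu f\|_p ,
\end{equation}
and in the setting of Theorem \ref{T.main} we have the tight inequalities
\begin{equation}\label{tight}
C^{-1}\|L^{k/2}f\|_p\leq\|\nabla f\|_p+\|\nabla^kf\|_p\leq C\|L^{k/2}f\|_p .
\end{equation}
In \eqref{dec2} and \eqref{tight} the constants depend also on $m_0$.
\end{theorem}

\begin{proof}
We may assume $\mu f=0$. By Theorem \ref{T.main} or Theorem \ref{T.part},
\[ \|\nabla^kP_tf\|_p\leq C\|\Lambda^kP_{t\wedge1}P_{(t-1)_+}f\|_p , \]
and analyticity of the semigroup gives \eqref{dec1}. The operator $P_t-\mu$ has norm at most $e^{-m_0t}$ on $L_2$ and at most $2$ on $L_1$ and $L_\infty$. Interpolation then gives \eqref{dec2}.

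It also follows that $L$ is invertible on the functions of mean zero in $L_p$. For such functions $\|L^{k/2}f\|_p$ is therefore comparable to $\|f\|_{k,p}$, and $L^{-1}\Lambda$ is bounded. Writing $f=L^{-1}\Lambda\,(\Lambda^{-1}\nabla^*)\nabla f$ and using Theorem \ref{T.main}(1), we get $\|f\|_p\leq C\|\nabla f\|_p$. Now \eqref{tight} follows from \eqref{MI}.
\end{proof}

Inequality \eqref{dec1} does not require a spectral gap. Under the assumptions of the theorem, any rate of relaxation in $L_p$, for instance a polynomial one, is thus inherited by the gradients of all orders.

\end{document}
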